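# The Computational Complexity of Joint Inference of Reward Machines and Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose task is given by an unknown *reward machine* has to infer the machine while it learns a policy. We investigate how much time this takes in a given environment. We define the *replay cost* R of a labeled Markov decision process, which measures how many attempts the agent needs to reproduce a label sequence. For environments in which the labels determine the state at which they are emitted, we show that R governs the problem. Joint inference is possible in time R times a polynomial. If local pseudorandom generators with polynomial stretch exist, then a class of such environments admits a polynomial-time learner *if and only if* its replay cost is polynomially bounded. Under a quantitative form of the assumption, time R^Ω(1) is necessary in every such environment, up to polynomial factors. The lower bounds hold for all interactive learners, although polynomially many episodes always suffice. If the agent can choose between two labels, they also hold for learners that output only a policy.

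As a consequence, when actions slip with probability η over a horizon H, polynomial-time inference is possible exactly when η = O(log H / H). We also prove hardness in every fixed communicating environment, with arbitrary labels, in which some attainable label sequence cannot be forced.

## 1 Introduction

A reward machine is a finite-state machine that reads the high-level events of an episode and outputs rewards [1]. When the machine is known, reinforcement learning (RL) can be carried out on its product with the environment. When it is unknown, it must be learned from the same interaction that is used to learn the policy.

Xu et al. [2] proposed joint inference of reward machines and policies (JIRP) for the second setting. JIRP converges to an optimal policy in the limit, provided that it repeatedly computes a minimal machine consistent with its counterexamples. That step is NP-hard, and the guarantee is lost when it is replaced by a polynomial-time heuristic. The exponential episode length in their theorem has since been made polynomial [3, 4]. The computational question has remained: does the difficulty come from insisting on a minimal machine, or from the problem itself?

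There is a reason to hope for the former. Automata can be learned in polynomial time with membership and equivalence queries [5], and an RL agent chooses its own actions. Several methods therefore answer membership queries by steering the agent along the queried sequence [6, 7, 8]. In a stochastic environment, one such query may take exponentially many episodes. Ronca and De Giacomo [9] obtain polynomial bounds in terms of reachability and distinguishability parameters of the unknown process. Their hardness result chooses the process adversarially, so it does not say which environments are hard. Bourel et al. [10] prove regret bounds when the machine's state is observed, and ask for efficient algorithms when it is not.

Known lower bounds for automata do not settle the question. Automata are cryptographically hard to learn from passive examples [11], even uniform ones [12], but those automata become easy with queries. Kharitonov [13] relates the hardness of learning formulas to the entropy of the example distribution. There, as in [14], the class is hard even with perfect queries. The lower bound of [15] permits only queries close to given examples, and [16] studies experimentally how one algorithm responds to corrupted queries. An RL agent has a different kind of power. It influences every letter, sees every slip, and can react at once.

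In this paper, we determine what this power is worth. We define the replay cost R, which depends only on the environment and the desired accuracy. We call an environment *anchored* if the labels determine the state at which each label is emitted. For anchored environments we prove the following.

- Joint inference takes time at most R times a polynomial (Theorem 1).
- If local pseudorandom generators exist, polynomial time is possible on a class of environments exactly when R is polynomially bounded on it (Theorem 2).
- Under a stronger assumption, time R^Ω(1) is necessary, up to polynomial factors (Theorem 3).

For arbitrary labelings, we prove hardness in every fixed communicating environment that has an unforcible label sequence (Theorem 4).

The upper bound refines the idea of [6, 7, 8], and our main contribution is the converse. We build a reward machine that measures how much randomness the agent was *unable to avoid*. It hashes that randomness into an input of a local function, the source of hardness used in [12]. Secret hashing in front of a pseudorandom function (see [17]) and collision bounds for block sources (see [18]) are known tools. The difficulty here is that the function is secure only on random inputs, whereas the agent is adaptive and runs much longer than the description of the hash. We overcome this with a simulation that, for every hash, either reproduces the agent's experience or halts. We then show that halting itself distinguishes the function from random.

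We apply the results to three scenarios: a vehicle with unreliable steering, worlds with landmarks, and slippery environments with arbitrary labels.

### 1.1 Motivating Example

A vehicle passes H junctions and tries to turn left or right at each. With probability η the opposite turn occurs, and the vehicle notices immediately. An unknown reward machine reads the turns actually taken.

If η = 0, the vehicle can ask any membership query. If η = 1/2, it sees uniformly random examples. Now let η = 0.01. The vehicle controls 99% of its turns, and it can adapt to the remaining ones. A crude way to ask a query is to restart until no slip occurs, which takes (1 − η)^(−H) attempts. One might expect a learner that corrects its slips, or averages over them, to do far better. Under the assumptions below, every learner needs superpolynomial time, and under the stronger one it can improve only the constant in the exponent.

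## 2 Preliminaries

In this section we fix the model, the learning task and the hardness assumptions. Logarithms are in base 2 unless written ln.

### 2.1 Markov Decision Processes and Reward Machines

**Definition 1.** A *labeled MDP* $\mathcal M=(S,s_I,A,p,\Sigma,L)$ has a finite state set $S$, an initial state $s_I$, a finite action set $A$, rational transition probabilities $p(s,a,s')$, and a finite label set $\Sigma$. The function $L$ either assigns a label to a transition $(s,a,s')$ or declares it *silent*. We write $|\mathcal M|$ for the length of the explicit description of $\mathcal M$.

The model of [2] has no silent transitions. We allow them in order to cover machines that ignore uneventful steps.

An *environment* is a pair $(\mathcal M,H)$. An *episode* starts at $s_I$ and ends once $H$ labels have been emitted or $H$ consecutive steps have been silent. It thus has between $H$ and $H^2$ steps. Its *word* is its sequence of labels. Policies may be randomized and may depend on the whole trajectory so far.

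**Definition 2.** A *reward machine* $\mathcal A$ is a deterministic Mealy machine with input alphabet $\Sigma$ and outputs in $[0,1]$. It has *size at most $n$* if it has at most $n$ states and its outputs are multiples of $2^{-n}$. We write $\mathcal A(w)$ for its reward sequence on the word $w$.

Silent steps pay nothing. The value $V(\pi)$ of a policy is its expected total reward in an episode.

### 2.2 Joint Inference

A machine may pay only for one secret word, and then even a deterministic environment requires exponentially many episodes. To separate inference from this search problem, we give the learner episodes of a *reference policy* and ask it to compete with that policy.

Throughout, $1/\varepsilon\ge2$ is an integer and
$$\sigma=|\mathcal M|+H+1/\varepsilon .$$

**Task 1.** The learner receives $\mathcal M,H,n,\varepsilon$. There is an unknown machine $\mathcal A$ of size at most $n$ and an unknown reference policy $\mu$. The learner may play episodes, observing states and rewards as they occur. It may also request independent episodes of $\mu$, with their rewards. With probability at least $9/10$, it must output circuits that meet two requirements.

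- *Prediction:* a predictor that maps trajectories to reward sequences and errs on an episode of $\mu$ with probability at most $\varepsilon$.
- *Control:* a policy $\pi$ with $V(\pi)\ge V(\mu)-\varepsilon$.

The learner need not use automata in any way. By the halving argument [19], the task has no statistical obstacle.

**Lemma 1.** *With unlimited computation, Task 1 can be solved in every environment with $\mathrm{poly}(n,\sigma)$ episodes.*

### 2.3 Local Pseudorandom Generators

Let $d$ be a power of two, and identify $[d]$ with $\{0,1\}^{\log d}$. For a predicate $P:\{0,1\}^k\to\{0,1\}$ and uniformly random tables $x_1,\dots,x_k:[d]\to\{0,1\}$, put
$$f_x(u_1,\dots,u_k)=P\big(x_1(u_1),\dots,x_k(u_k)\big).$$
This is the $k$-partite form of Goldreich's function [20].

We call $(P,d)$ *$(N,T)$-secure* if no randomized circuit of size $T$ distinguishes the following two inputs with advantage at least $1/2$. The first consists of $N$ pairs $(z,f_x(z))$ with independent uniform $z\in[d]^k$. The second consists of $N$ such pairs in which the values are replaced by independent fair bits.

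**Assumption 1.** *For every $a$ there are $k$ and $P$ such that, for every $C$, the pair $(P,d)$ is $(d^a,d^C)$-secure for all sufficiently large $d$.*

This follows from the assumption of Daniely and Vardi [12, Assumption 2.1], taken against nonuniform adversaries. Their assumption bounds the advantage by $1/3$, for every polynomial stretch, when each output of a suitable predicate reads $k$ random distinct positions of one table. Apply it to a table of size $kd$ with stretch exponent $a+1$. Keep the outputs whose $i$-th position lies in the $i$-th block of $d$ positions for every $i$. Each output is kept with probability at least $k^{-k}$, so $d^a$ remain with probability $1-o(1)$.

Our exponential bounds use a stronger assumption, modeled on the conjectures in [21, 22]. Let $\mathrm{XM}_k$ be the parity of the first $\lfloor k/2\rfloor$ bits, added modulo 2 to the majority of the others.

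**Assumption 2.** *There is $\beta\in(0,1/4]$ such that $(\mathrm{XM}_k,d)$ is $(d^{\beta k},2^{d^{2\beta}})$-secure for all sufficiently large $d$ and all $1/\beta\le k\le d^\beta$.*

## 3 Joint Inference by Replay

In this section we define the replay cost and give an algorithm whose running time is proportional to it.

### 3.1 Replay Cost

**Definition 3.** A labeled MDP is *anchored* if, for every state $s$ and label $\ell$, at most one state can be reached from $s$ with positive probability by silent steps followed by one step labeled $\ell$. We denote that state by $s\cdot\ell$.

An MDP is anchored if its labels reveal the next state. So is a gridworld in which each label belongs to one cell and all other moves are silent.

Let $\rho(s,\ell)$ be the maximal probability, over policies started at $s$, that the first label appears within $H$ steps and equals $\ell$. Dynamic programming computes it together with a maximizing policy. For $w=\ell_1\dots\ell_j$, put $s_0=s_I$ and $s_i=s_{i-1}\cdot\ell_i$, and define
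$$\mathrm{rep}(w)=\prod_{i=1}^{j}\rho(s_{i-1},\ell_i),$$
with $\mathrm{rep}(w)=0$ if some $s_i$ is undefined.

By conditioning on one label at a time, no policy produces the prefix $w$ with probability above $\mathrm{rep}(w)$. The same product bound applies after any emitted label, starting from the current state. If $|w|\le H$, running the maximizing policies in turn attains $\mathrm{rep}(w)$. We call this *replaying* $w$.

**Definition 4.** The *replay cost* $R(\mathcal M,H,\varepsilon)$ is the least $R\ge1$ such that, under every policy, the word $w$ of an episode satisfies
$$\Pr[\mathrm{rep}(w)<1/R]\le\varepsilon .$$

Every possible episode has probability at least $2^{-|\mathcal M|H^2}$ under its own action sequence, so $\log R\le\sigma^3$.

A small automaton can track $\mathrm{rep}$ approximately. Define the *cost* $c(s,\ell)=\lfloor H\log(1/\rho(s,\ell))\rfloor$, which is infinite when $\rho(s,\ell)=0$. Let $c(w)$ be the sum of the costs along $w$. For $|w|\le H$,
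$$2^{-c(w)/H-1}\le \mathrm{rep}(w)\le 2^{-c(w)/H}. \tag{1}$$

### 3.2 Replay Algorithm

Algorithm 1 keeps the loop of JIRP, which alternates planning with the search for counterexamples. It uses Angluin's algorithm $L^*$ for Mealy machines [5, 23] for the inference step.

A query of $L^*$ may be very expensive to replay, even if all observed words are cheap. We therefore change the target. Let $\mathcal A_B$ agree with $\mathcal A$ as long as the prefix read has length at most $H$ and cost at most $B$, and let it output zero afterwards.

**Algorithm 1: Joint inference by replay**

1. Set $\varepsilon_1=\varepsilon/(4H)$. Compute the least integer $B\ge 0$ such that every policy has $\Pr[c(w)>B]\le\varepsilon_1$.
2. Set $n'=n|S|(H+1)(B+1)+1$ and $q=\lceil \ln(20n')/\varepsilon_1\rceil$.
3. Run $L^*$ with target $\mathcal A_B$ until it proposes a hypothesis $\mathcal H$. To answer a query, take its longest prefix of length at most $H$ and cost at most $B$. Replay that prefix until the replay succeeds, and pad the observed rewards with zeros.
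4. Compute a policy $\pi$ that is optimal for $\mathcal H$.
5. Draw $q$ episodes of $\mu$ and $q$ episodes of $\pi$. If one of their words has $\mathcal H(w)\ne\mathcal A_B(w)$, give it to $L^*$ as a counterexample and resume step 3. Otherwise return $\mathcal H$ and $\pi$.

**Theorem 1.** *In every anchored environment, Algorithm 1 solves Task 1 in time*
$$R\big(\mathcal M,H,\varepsilon/(4H)\big)\cdot\mathrm{poly}(n,\sigma).$$

Any labeled MDP becomes anchored if we append the next state to each label. Theorem 1 therefore also gives an upper bound for arbitrary labelings.

## 4 Optimality of Replay

We now show that no learner can do substantially better than Algorithm 1. We construct the hard machines, prove that they look random to an interactive agent, and fit them into any environment with large replay cost.

### 4.1 Meters and Hard Reward Machines

Fix an environment, not necessarily anchored. Let $d$ be a power of two with $|\mathcal M|,H,k<d$.

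**Definition 5.** A *$(k,d)$-meter* is a deterministic automaton over $\Sigma$ with at most $d^5$ states. Some of its transitions are *ticks*. Others are *exits*, and each exit carries a bit. The labels after tick $i-1$, up to and including tick $i$, form *segment $i$*. Tick 0 is the start of the episode. We require two properties.

1. The state records the number of ticks so far. A run has at most $k$ ticks and at most one exit, and an exit comes strictly after tick $k$.
2. For every $i\le k$, every history ending at tick $i-1$, every policy used from there, and every word $v$, the probability that segment $i$ is completed and equals $v$ is at most $d^{-2}$.

Given a meter, choose independent uniform values $r(i,j,\ell)\in[d]$ for $i\le k$, $j\le H$ and $\ell\in\Sigma$. For a word $\ell_1\ell_2\dots$, define its *digest* $u=(u_1,\dots,u_k)$ by
$$u_i=\bigoplus_{j\ \text{in segment } i} r(i,j,\ell_j).$$
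The machine $\mathcal A_{x,r}$ pays 1 on an exit whose bit equals $f_x(u)$. It pays 0 everywhere else.

This machine stores the meter state, the position $j$, the current partial sum, and enough information about the bits $x_i(u_i)$ seen so far to evaluate $P$. The last item takes at most $2^k$ values, and at most $2(k+1)$ values for $\mathrm{XM}_k$. In all our applications this number is at most $d$. Hence $\mathcal A_{x,r}$ has size at most $d^8$. It is important that the exponent does not depend on $k$.

### 4.2 Pseudorandomness under Interaction

In the *coin world*, the value $f_x(u)$ is replaced by a fresh fair bit in every episode. An *agent* is a randomized algorithm, possibly with advice, that plays episodes and then outputs a bit. It *detects* the machine if its probability of outputting 1 is larger by at least $0.7$ with a random $\mathcal A_{x,r}$ than in the coin world.

The next lemma is the key step. It converts an interactive agent into a distinguisher that sees only uniformly random examples.

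**Lemma 2.** *If an agent detects the machine in time $T$ with at most $m\le T$ episodes, then $(P,d)$ is not $\big(2^{20}m^4,(Td^k)^{O(1)}\big)$-secure.*

The distinguisher takes time exponential in $k$, but the number of examples it uses does not depend on $k$. We can therefore choose the stretch of the generator before its locality.

We call a policy *efficient* if it can be implemented in size $d^{O(1)}$. A successful learner yields a detecting agent.

**Lemma 3.** *Suppose that no policy exits with probability above $\alpha>0$, and that an efficient policy $\mu_0$ exits with probability at least $0.9\alpha$. In each of the following cases, some agent detects the machine with $T+O(1/\alpha)$ episodes in time $(Td/\alpha)^{O(1)}$.*

*(a) A learner running in time $T$ solves prediction with accuracy $\alpha/10$ for every $\mathcal A_{x,r}$, with reference $\mu_0$.*

*(b) A learner running in time $T$ solves control with accuracy $\alpha/10$ for every $\mathcal A_{x,r}$, with reference $\mu_{x,r}$. Here $\mu_{x,r}$ follows $\mu_0$ until tick $k$ and then follows $\nu_{f_x(u)}$, for two fixed efficient policies $\nu_0,\nu_1$. We assume that $V(\mu_{x,r})\ge0.9\alpha$ for all $x,r$. We also assume that an episode of $\mu_0$ continues beyond tick $k$ and never exits with probability at most $1/(100T)$.*

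It remains to find a meter. In an anchored environment, it suffices to tick whenever enough cost has accumulated.

**Lemma 4.** *Let $(\mathcal M,H)$ be anchored, let $d\ge\sigma$ be a power of two, and let $k\ge1$ satisfy $R(\mathcal M,H,\varepsilon)>d^{9k}$. Then $k<H$, and there is a $(k,d)$-meter that exits on the first label after tick $k$. Some policy exits with probability greater than $\varepsilon/2$. The exit bit may be any prescribed function of the exit label.*

### 4.3 Characterization

A lower bound for control requires that the agent have something to decide. We say that $\mathcal M$ *offers a choice* if there are distinct labels $\ell^0,\ell^1$ with the following property. For every state and every $b\in\{0,1\}$, some action is never silent and emits $\ell^b$ with probability at least $0.9$.

**Theorem 2.** *Under Assumption 1, the following are equivalent for every class $\mathcal C$ of anchored environments.*

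1. *There is a constant $C$ with $R(\mathcal M,H,\varepsilon)\le\sigma^C$ for all $(\mathcal M,H)\in\mathcal C$ and all $\varepsilon$.*
2. *Task 1 can be solved on $\mathcal C$ in time $\mathrm{poly}(n,\sigma)$.*
3. *Prediction alone can be solved on $\mathcal C$ in time $\mathrm{poly}(n,\sigma)$.*

*If every MDP in $\mathcal C$ offers a choice, they are also equivalent to:*

4. *Control alone can be solved on $\mathcal C$ in time $\mathrm{poly}(n,\sigma)$.*

The class is arbitrary: its state spaces may grow and its transition probabilities may depend on $H$. If the choice can be made without error, the reference policy in the hard instances for control is *optimal*. Thus optimal demonstrations do not remove the difficulty.

**Theorem 3.** *Under Assumption 2, there are constants $\kappa,C>0$ such that the following holds for every learner and all sufficiently large $\sigma$. Suppose that in an anchored environment $(\mathcal M,H)$ the learner solves prediction with accuracy $\varepsilon/20$ for all machines of size at most $\sigma^C$. Then its running time is at least*
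$$R(\mathcal M,H,\varepsilon)^{\kappa}/\sigma^{C}.$$
*If $\mathcal M$ offers a choice, the same bound holds for control.*

## 5 Case Studies

In this section we apply the theorems to three scenarios. An MDP is *communicating* if every state can be reached from every other state with positive probability.

### 5.1 Autonomous Vehicle Scenario

Consider the example of Section 1.1, with a slip probability $\eta=\eta(H)\le1/2$ that has $\mathrm{poly}(H)$ bits. The state is the last turn taken, so the MDP is anchored. Every $\rho(s,\ell)$ equals $1-\eta$. Hence
$$R=(1-\eta)^{-H}=2^{\Theta(\eta H)}$$
for every $\varepsilon$. The MDP offers a choice when $\eta\le0.1$. Theorems 1–3 give the following.

**Corollary 1.** *Under Assumption 1, prediction takes polynomial time if and only if $\eta=O(\log H/H)$. Under Assumption 2, its time complexity is $2^{\Theta(\eta H)}$ up to polynomial factors. If $\eta\le0.1$, both statements also hold for control.*

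In the language of automata learning, polynomial-time query learning tolerates a logarithmic expected number of randomly flipped letters per query, and no more. This holds even when each flip is reported as it happens.

### 5.2 Landmark World Scenario

Let $\mathcal M$ be a fixed MDP that is anchored and communicating, such as a gridworld with one cell per label and silent moves elsewhere. A *leg* is a pair $(s,\ell)$ such that $s$ can be entered by a labeled transition and $s\cdot\ell$ is defined. The leg is *safe* if, with no time limit, some policy from $s$ makes $\ell$ the next label almost surely.

**Corollary 2.** *If every leg is safe, Task 1 can be solved in time $\mathrm{poly}(n,H,1/\varepsilon)$. Otherwise, prediction with accuracy $1/40$ needs superpolynomial time under Assumption 1, and time $2^{\Omega(H)}$ under Assumption 2, for machines of size $\mathrm{poly}(H)$.*

Slips between landmarks are therefore harmless as long as they can be corrected. One passage in which the agent cannot avoid the risk of touching the wrong landmark makes inference intractable.

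### 5.3 Slippery World Scenario

We now drop the requirement that the MDP be anchored. A word $v$ is *unforcible* if it labels some path of positive probability and, for some $\rho_*<1$, the next $|v|$ labels equal $v$ with probability at most $\rho_*$ from every state and under every policy.

We call $\mathcal M$ *steerable* if some label has different long-run frequencies, among the emitted labels, under two stationary policies that give every action positive probability.

**Theorem 4.** *Let $\mathcal M$ be a fixed communicating labeled MDP with an unforcible word. Under Assumption 1, no learner running in time $\mathrm{poly}(n,H)$ solves prediction with accuracy $1/10$, even when the reference is the uniformly random policy.*

*If $\mathcal M$ is steerable, no such learner solves control with accuracy $1/10$. This holds even for machines that pay at most 1 per episode, for which the reference has value $1-o(1)$ and a known policy has value $1/2-o(1)$ or more.*

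In the office and Minecraft worlds of [2], moves slip sideways and machines read a label at every step. In any communicating world of this kind, a landmark that no single move hits with certainty is an unforcible word of length one. The last sentence of the theorem shows that the hardness does not come from rewards being difficult to find.

## 6 Conclusion

We showed that the replay cost determines the time needed for joint inference in anchored environments. Where replay is expensive, the intractable step of JIRP cannot be removed by a better automata learner, a better exploration strategy or a different representation of memory, unless local pseudorandom generators fail.

Three questions remain. First, for labelings that are not anchored we have upper and lower bounds, but no exact characterization. Second, the exponent of R lies between κ and 1, and we do not know its value. Finally, the lower bounds concern worst-case machines whose size is a fixed polynomial in the horizon and the size of the environment. They do not conflict with the success of JIRP on small tasks. They show that polynomial guarantees in slippery environments must restrict the machines, and it would be useful to know which restrictions suffice.

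## References

[1] R. Toro Icarte, T. Klassen, R. Valenzano, and S. McIlraith, "Using reward machines for high-level task specification and decomposition in reinforcement learning," ICML, 2018.

[2] Z. Xu, I. Gavran, Y. Ahmad, R. Majumdar, D. Neider, U. Topcu, and B. Wu, "Joint inference of reward machines and policies for reinforcement learning," arXiv:1909.05912, 2019.

[3] D. Neider, J.-R. Gaglione, I. Gavran, U. Topcu, B. Wu, and Z. Xu, "Advice-guided reinforcement learning in a non-Markovian environment," AAAI, 2021.

[4] J. Corazza et al., "Temporal-causal inference for reinforcement learning via automata learning," arXiv:2609.07461, 2026.

[5] D. Angluin, "Learning regular sets from queries and counterexamples," Information and Computation, vol. 75, 1987.

[6] M. Gaon and R. Brafman, "Reinforcement learning with non-Markovian rewards," AAAI, 2020.

[7] G. Rens, J.-F. Raskin, R. Reynouard, and G. Marra, "Online learning of non-Markovian reward models," ICAART, 2021.

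[8] Z. Xu, B. Wu, A. Ojha, D. Neider, and U. Topcu, "Active finite reward automaton inference and reinforcement learning using queries and counterexamples," arXiv:2006.15714.

[9] A. Ronca and G. De Giacomo, "Efficient PAC reinforcement learning in regular decision processes," IJCAI, 2021.

[10] H. Bourel et al., "Provably efficient exploration in reward machines with low regret," arXiv:2412.19194.

[11] M. Kearns and L. Valiant, "Cryptographic limitations on learning Boolean formulae and finite automata," Journal of the ACM, vol. 41, 1994.

[12] A. Daniely and G. Vardi, "From local pseudorandom generators to hardness of learning," COLT, 2021; arXiv:2101.08303.

[13] M. Kharitonov, "Cryptographic hardness of distribution-specific learning," STOC, 1993.

[14] D. Angluin and M. Kharitonov, "When won't membership queries help?" Journal of Computer and System Sciences, vol. 50, 1995.

[15] G. Bary-Weisberg, A. Daniely, and S. Shalev-Shwartz, "Distribution free learning with local queries," ALT, 2020.

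[16] L. Ye et al., "Analyzing robustness of Angluin's L* algorithm in presence of noise," Logical Methods in Computer Science, vol. 20, 2024.

[17] I. Berman, I. Haitner, I. Komargodski, and M. Naor, "Hardness-preserving reductions via cuckoo hashing," TCC, 2013.

[18] K.-M. Chung and S. Vadhan, "Tight bounds for hashing block sources," RANDOM, 2008.

[19] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," Machine Learning, vol. 2, 1988.

[20] O. Goldreich, "Candidate one-way functions based on expander graphs," ECCC TR00-090, 2000.

[21] B. Applebaum and S. Lovett, "Algebraic attacks against random local functions and their countermeasures," STOC, 2016.

[22] B. Applebaum and P. Raykov, "Fast pseudorandom functions based on expander graphs," TCC, 2016.

[23] M. Shahbaz and R. Groz, "Inferring Mealy machines," FM, 2009.

[24] M. Puterman, *Markov Decision Processes*. Wiley, 1994.

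## A Proof of Lemma 1

We first record an observation that is also used for Theorem 1. Let $g$ map each word to a reward sequence of the same length with entries in $[0,1]$. Let $V_g$ be the value computed with $g$, and let $\pi$ maximize $V_g$. Suppose that $g(w)\ne\mathcal A(w)$ with probability at most $\xi$ under each of $\mu$ and $\pi$. Total rewards lie in $[0,H]$, so
$$V(\pi)\ge V_g(\pi)-\xi H\ge V_g(\mu)-\xi H\ge V(\mu)-2\xi H. \tag{2}$$

Up to equivalence, there are at most $N=(n(2^n+1))^{n|\Sigma|}$ machines of size at most $n$. Keep those consistent with all observations. Let $g(w)$ be their most frequent reward sequence on $w$, and let $\pi$ maximize $V_g$. With $\xi=\varepsilon/(2H)$, draw $\lceil \ln(10(\log N+1))/\xi\rceil$ episodes from each of $\mu$ and $\pi$. Stop if $g$ makes no error, and otherwise repeat.

An error removes at least half of the remaining machines, so there are at most $\log N+1$ rounds. By a union bound, the probability of stopping with an error rate above $\xi$ under either policy is at most $1/10$. Now apply (2). ∎

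## B Proof of Theorem 1

We use the following guarantee for $L^*$ [5, 23]. Given output queries and counterexamples for a Mealy machine with at most $n'$ states, it proposes at most $n'$ hypotheses. Their outputs are values seen in the answers. Its running time is polynomial in $n'$, $|\Sigma|$, the bit length of the outputs, and the length of the longest counterexample.

Write $R=R(\mathcal M,H,\varepsilon_1)$. By (1), a word with $\mathrm{rep}(w)\ge1/R$ has $c(w)\le H\log R$. Hence $B\le H\log R$, which is polynomial in $\sigma$. For each candidate $B$, dynamic programming computes $\max_\pi\Pr[c(w)>B]$, so step 1 takes polynomial time. Step 4 is a finite-horizon dynamic program on the product with $\mathcal H$.

The machine $\mathcal A_B$ stores a state of $\mathcal A$, the state $s_i$, the length and the cost, and it has one sink. It therefore has at most $n'$ states. The value $\mathcal A_B(w)$ can be read off any episode with word $w$.

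Every prefix replayed in step 3 has cost at most $B$. By (1), its replay needs at most $2^{B/H+1}\le2R$ attempts in expectation. All answers and counterexamples are correct, so the expected running time is at most $2^{B/H+1}\,\mathrm{poly}(n,\sigma)$. We stop at twenty times this bound, which causes failure with probability at most $1/20$.

Suppose that a hypothesis differs from $\mathcal A_B$ with probability above $\varepsilon_1$ under $\mu$ or under $\pi$. It then passes step 5 with probability at most $(1-\varepsilon_1)^q\le1/(20n')$. Thus, except with probability $1/20$, no such hypothesis is returned.

By the choice of $B$, the machines $\mathcal A_B$ and $\mathcal A$ differ with probability at most $\varepsilon_1$ under every policy. The returned hypothesis therefore errs with probability at most $2\varepsilon_1\le\varepsilon$ under both $\mu$ and $\pi$. By (2), $V(\pi)\ge V(\mu)-4H\varepsilon_1=V(\mu)-\varepsilon$. ∎

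## C Proof of Lemma 2

We may assume that the agent plays exactly $m$ episodes. Fix its configuration at the start of an episode. A *trial* $\tau$ records the agent's coins and the trajectory, up to and including the exit transition but not its reward. If there is no exit, the trial is the whole episode. All rewards inside a trial are zero. Its distribution therefore depends on the configuration, but not otherwise on $x$ or $r$.

We extend the digest to all trials by taking $u_i(\tau)$ to be a fresh uniform element of $[d]$ when segment $i$ is not completed. For two independent trials from the given configuration, put
$$\mathrm{col}(r)=\Pr[u(\tau)=u(\tau')].$$

**Step 1: collisions.** We claim that, for every fixed configuration and uniform $r$,
$$\mathbb E_r\big[d^k\,\mathrm{col}(r)\big]\le e. \tag{3}$$

Fix $\tau$ and $\tau'$. Let $E_i$ indicate that both complete segment $i$ and that the two segments are the same word. If $E_i=0$, then either one of $u_i(\tau),u_i(\tau')$ is fresh, or they are sums over different sets of entries $r(i,j,\ell)$. In both cases they agree with probability exactly $1/d$. Different indices $i$ use independent randomness. Hence
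$$\mathbb E_r\big[d^k\,\mathrm{col}(r)\big]\le \mathbb E_{\tau,\tau'}\prod_{i=1}^k(1+dE_i).$$

Now condition on $\tau'$ and on $\tau$ up to tick $i-1$, or up to its end if that tick does not occur. This determines $E_1,\dots,E_{i-1}$. The agent's further behavior is a policy, so property 2 of the meter bounds the conditional mean of $E_i$ by $d^{-2}$. Removing the factors from the last to the first gives the bound $(1+1/d)^k\le e$.

**Step 2: the distinguisher.** Put $\delta=1/(80m)$, $K=2^{20}m^3$ and $J=d^k$. The distinguisher $\mathcal D$ draws $r$ and simulates each episode as follows.

1. Take $K$ unused examples $(z_1,y_1),\dots,(z_K,y_K)$.
2. Generate $J$ independent trials $\tau_1,\dots,\tau_J$ from the agent's current configuration, with their digests.
3. Call $(g,h)$ a *match* if $u(\tau_g)=z_h$, and let $X$ be the number of matches. If $X<(1-\delta)K$, *halt* and output 1.
4. Otherwise pick a match $(g,h)$ uniformly, and let the agent continue from $\tau_g$. If $\tau_g$ ends in an exit, pay 1 exactly when the exit bit equals $y_h$. Finish the episode with zero rewards.

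If $\mathcal D$ never halts early, it outputs the agent's bit. It uses $mK=2^{20}m^4$ examples and has size $(Td^k)^{O(1)}$.

**Step 3: domination.** Fix $r$ and the past, and also fix $x$ if the examples come from $f_x$. Let $Q$ be the distribution of $(\tau,f_x(u(\tau)))$ in that case. If the examples carry fair bits, let $Q$ be the distribution of $\tau$ together with an independent fair bit. These distributions describe a true episode with $\mathcal A_{x,r}$ and in the coin world, respectively.

Each $z_h$ is uniform and independent of the trials. So, for every event $F$,
$$\Pr\big[(g,h)\text{ is a match and }(\tau_g,y_h)\in F\big]=d^{-k}Q(F).$$
The number $X_F$ of matches with $(\tau_g,y_h)\in F$ therefore has mean $KQ(F)$. It follows that
$$\Pr[\text{no halt, and the chosen pair lies in }F]
=\mathbb E\Big[\mathbf 1_{X\ge(1-\delta)K}\,\frac{X_F}{X}\Big]\le\frac{Q(F)}{1-\delta}.$$

Multiply these inequalities over the episodes, and note that $(1-\delta)^{-m}\le80/79$. We obtain the following for every $r$, every $x$ where applicable, and every $j\le m$:

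> (∗) The probability that $\mathcal D$ completes $j$ episodes without halting and produces a given transcript is at most $80/79$ times the probability of that transcript in the corresponding true interaction.

Statement (∗) holds even if the agent has learned $r$ and biases its digests.

**Step 4: halting is rare with fair bits.** Fix $r$ and a configuration. Let $I_{gh}$ indicate that $(g,h)$ is a match, so that $\mathbb EX=JKd^{-k}=K$.

If $h\ne h'$, then $I_{gh}$ and $I_{g'h'}$ are uncorrelated. Indeed, given all digests they are independent, each with mean $d^{-k}$. If $g\ne g'$, then $\mathbb E[I_{gh}I_{g'h}]=d^{-k}\,\mathrm{col}(r)$. Hence
$$\operatorname{Var}X\le K+KJ^2d^{-k}\,\mathrm{col}(r)=K\big(1+d^k\,\mathrm{col}(r)\big).$$
By Chebyshev's inequality, $\mathcal D$ halts in this episode with probability at most $(1+d^k\,\mathrm{col}(r))/(\delta^2K)$.

Suppose that the examples carry fair bits. By (∗), at a cost of a factor $80/79$, we may average this bound over the configuration reached in the true coin world. There the configuration is independent of $r$, so (3) applies. Summing over the episodes,
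$$\Pr[\mathcal D\text{ halts early}]\le m\cdot\frac{80}{79}\cdot\frac{1+e}{\delta^2K}<\frac1{40}.$$

**Step 5: the advantage.** Let $p_1$ and $p_0$ be the probabilities that the agent outputs 1 with $\mathcal A_{x,r}$ and in the coin world.

With examples from $f_x$, the distinguisher outputs 0 only if it does not halt early and the agent outputs 0. By (∗), this has probability at most $1-p_1+1/79$. With fair bits, it outputs 1 with probability at most $p_0+1/79+1/40$. Its advantage is therefore at least
$$p_1-p_0-\tfrac2{79}-\tfrac1{40}>0.6 .$$
Implementing its random choices with fair coins changes this by less than $0.1$, at a polynomial cost in size. ∎

## D Proof of Lemma 3

The agent runs the learner for at most $T$ steps and outputs 0 if it returns no valid answer. The learner's own episodes are played directly. In each test below, the Chernoff bound shows that $O(1/\alpha)$ episodes give an error probability of at most $0.05$.

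**(a)** The agent answers requests for reference episodes by playing $\mu_0$. It then tests the predictor on new episodes of $\mu_0$, and outputs 1 if the fraction of errors is at most $\alpha/4$.

With $\mathcal A_{x,r}$, the true error rate is at most $0.1\alpha$ with probability at least $0.9$. In the coin world, the reward at an exit is a fair bit independent of the trajectory. Every predictor then has error rate at least $0.45\alpha$. The advantage is at least $0.9-0.05-0.05>0.7$.

**(b)** The agent must supply episodes of $\mu_{x,r}$ without knowing $x$ or $r$. To do so, it plays one episode of $\mu_0$ and distinguishes three cases.

- If the episode does not continue beyond tick $k$, the agent passes it on unchanged.
- If the episode exits, the reward and the exit bit reveal $y=f_x(u)$. The agent keeps the episode up to tick $k$. Using the known dynamics, it generates a new continuation under $\nu_y$ and computes the rewards from $y$.
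- Otherwise the agent gives up and outputs 0.

With $\mathcal A_{x,r}$, the result can be coupled with a true episode of $\mu_{x,r}$ so that the two agree unless the agent gives up. Over at most $T$ requests, it gives up with probability at most $0.01$.

The agent then tests the returned policy, and outputs 1 if its average reward is at least $0.65\alpha$. With $\mathcal A_{x,r}$, the policy has value at least $0.8\alpha$ with probability at least $0.89$. In the coin world, every policy has value at most $\alpha/2$. The advantage is at least $0.89-0.05-0.05>0.7$. ∎

## E Proof of Lemma 4

Cut a word into *pieces* from left to right, ending a piece as soon as its cost reaches $2H\log d$. An incomplete remainder may be left over. We first show that some policy produces at least $k+1$ pieces with probability greater than $\varepsilon/2$.

Call a pair $(s,\ell)$ *rare* if $\rho(s,\ell)<d^{-4}$. Under any policy, the word of an episode uses a rare pair with probability at most
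$$H|\Sigma|d^{-4}\le d^{-2}\le\varepsilon/2 .$$

A pair that is not rare costs at most $4H\log d$. In a word without rare pairs, each piece therefore costs less than $6H\log d$. If such a word has at most $k$ pieces, its total cost is less than $(6k+2)H\log d$. By (1),
$$\mathrm{rep}(w)\ge\tfrac12d^{-(6k+2)}\ge d^{-9k}.$$

Since $R(\mathcal M,H,\varepsilon)>d^{9k}$, some policy has $\mathrm{rep}(w)<d^{-9k}$ with probability greater than $\varepsilon$. This policy produces at least $k+1$ pieces with probability greater than $\varepsilon/2$. In particular, $k<H<d$.

The meter stores the current state $s_i$, the cost of the current piece, and the number of ticks. It ticks at the end of each of the first $k$ pieces and exits on the next label. After the exit, or on an impossible label, it moves to a sink. It has at most
$$|S|\cdot2H\log d\cdot(k+1)+1\le d^5$$
states, and the policy above exits with probability greater than $\varepsilon/2$.

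Finally, at each tick the MDP is in the state stored by the meter, because $\mathcal M$ is anchored. A completed segment costs at least $2H\log d$ from that state. By the product bound of Section 3.1, any policy produces it with probability at most $2^{-2\log d}=d^{-2}$. ∎

## F Proof of Theorem 2

Theorem 1 shows that statement 1 implies statement 2, which implies statements 3 and 4. For the converse directions we use the following consequence of the lemmas.

**Lemma 5.** *Assume the hypotheses of Lemma 4, and let $P$ be a $k$-ary predicate for which the machines $\mathcal A_{x,r}$ have size at most $d^8$. Suppose that a learner running in time $T$ solves prediction with accuracy $\varepsilon/20$ for all machines of size at most $d^8$. Then, for some $m=T+O(1/\varepsilon)$, the pair $(P,d)$ is not $\big(2^{20}m^4,(Td^k)^{O(1)}\big)$-secure. If $\mathcal M$ offers a choice, the same holds for control.*

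*Proof.* Take the meter of Lemma 4, and let $\alpha>\varepsilon/2$ be the maximal exit probability. Dynamic programming on the product with the meter gives an efficient policy $\mu_0$ that attains it. Since $\varepsilon/20<\alpha/10$, Lemmas 3(a) and 2 prove the claim for prediction.

Suppose that $\mathcal M$ offers a choice. Let the exit bit be 1 exactly on the label $\ell^1$, and let $\nu_b$ play the action associated with $\ell^b$. Change $\mu_0$ so that it follows $\nu_0$ after tick $k$. Every episode that continues beyond tick $k$ now exits. Hence $\mu_0$ still exits with probability $\alpha$, and $V(\mu_{x,r})\ge0.9\alpha$. Lemmas 3(b) and 2 apply. If the choice is made without error, then $V(\mu_{x,r})=\alpha$, so the reference is optimal. ∎

Now suppose that statement 1 fails, while statement 3 or 4 holds with a learner of running time $(n\sigma)^{C_1}$, where $C_1\ge1$. Take $k$ and $P$ from Assumption 1 for $a=40C_1+5$.

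Since statement 1 fails and $\log R\le\sigma^3$, there are instances with arbitrarily large $\sigma$ and $R(\mathcal M,H,\varepsilon)>(2\sigma)^{9k}$. For each of them, let $d$ be the power of two with $\sigma\le d<2\sigma$. For large $d$ we have $2^k\le d$, so the hard machines have size at most $d^8$.

With $n=d^8$ and accuracy $\varepsilon/20$, the learner runs in time $T\le(20d^9)^{C_1}\le d^{10C_1}$. Thus $2^{20}m^4\le d^a$ for large $d$. Since $k$ is constant, Lemma 5 gives a constant $C$ such that $(P,d)$ is not $(d^a,d^C)$-secure for infinitely many $d$. The instance serves as advice to the circuit. This contradicts Assumption 1. ∎

## G Proof of Theorem 3

Let $d$ be the least power of two with $d\ge\sigma^{1/\beta}$. Put $\kappa=\beta/72$. Choose an integer $C\ge2$, depending only on $\beta$, such that $\sigma^C\ge d^{9(1/\beta+1)}$. In particular, $\sigma^C\ge d^8$.

Write $R=R(\mathcal M,H,\varepsilon)$, and suppose that the learner runs in time $T<R^\kappa/\sigma^C$. Then $R>\sigma^C$. Choose $k$ with
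$$d^{9k}<R\le d^{9(k+1)}.$$
We have $k>1/\beta$, and Lemma 4 gives $k<H\le d^\beta$. Take $P=\mathrm{XM}_k$. Since $2(k+1)\le d$, the hard machines have size at most $d^8$, and Lemma 5 applies.

For large $\sigma$ we have $m=T+O(\sigma)\le R^\kappa/32$. Therefore
$$2^{20}m^4\le R^{\beta/18}\le d^{\beta(k+1)/2}\le d^{\beta k}.$$
The distinguisher has size $(Td^k)^{O(1)}=2^{O(d^\beta\log d)}$, which is at most $2^{d^{2\beta}}$ for large $d$. This contradicts Assumption 2. ∎

## H Proof of Corollary 2

For $H\ge|S|$, every pair $(s,\ell)$ for which $s\cdot\ell$ is defined has $\rho(s,\ell)\ge\rho_0$, where $\rho_0>0$ depends only on $\mathcal M$. In a finite MDP, maximal reachability probabilities are attained by stationary deterministic policies [24]. For a safe leg, such a policy induces a finite absorbing chain, so $\rho(s,\ell)\ge1-2^{-\Omega(H)}$. For an unsafe leg, $\rho(s,\ell)\le\rho_1$ for a constant $\rho_1<1$ and all $H$.

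Every pair used by a word, except possibly the first, is a leg. If all legs are safe, every possible word therefore has
$$\mathrm{rep}(w)\ge\rho_0\big(1-2^{-\Omega(H)}\big)^H\ge\rho_0/2$$
for large $H$. Hence $R$ is bounded by a constant, and Theorem 1 applies.

Now let $(s,\ell)$ be an unsafe leg. From any state, the uniformly random policy has a constant probability of entering $s$ by a labeled transition and then emitting $\ell$ as the next label, all within a constant number of steps. By the Chernoff bound, it uses the leg $\Omega(H)$ times in the first $H$ steps with probability $1-o(1)$. Hence $R(\mathcal M,H,1/2)\ge\rho_1^{-\Omega(H)}$. The lower bounds follow from the proof of Theorem 2 and from Theorem 3, with $\varepsilon=1/2$. ∎

## I Proof of Theorem 4

Suppose that a learner runs in time $(nH)^{C_1}$, where $C_1\ge1$. Take $k$ and $P$ from Assumption 1 for $a=40C_1+5$. Let $H$ be large, and let $d$ be the least power of two above $H$. Let $v$ be an unforcible word with bound $\rho_*$, and put $q=\lceil2\log d/\log(1/\rho_*)\rceil$.

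**The meter.** The meter scans for $v$ and restarts the scan after each occurrence. It ticks after every $q$ occurrences, until it has ticked $k$ times. It then reads $\lceil\sqrt H\rceil$ further labels and exits.

If $\mathcal M$ is steerable, let $\nu_0,\nu_1$ be the two stationary policies, and let $\ell$ be the label whose frequencies differ. The meter counts $\ell$ in its final phase. Its exit bit is the index of the policy whose long-run frequency is nearer to the observed one. If $\mathcal M$ is not steerable, the exit bit is always 1.

The meter has $O(kq+H)\le d^5$ states. A completed segment contains $q$ disjoint copies of $v$. Conditioning at the start of each copy shows that any policy produces a given segment with probability at most $\rho_*^q\le d^{-2}$. So this is a $(k,d)$-meter.

**Reaching the exit.** Consider a policy that always gives every action at least a fixed positive probability. Since $\mathcal M$ is communicating, from any history it emits a copy of $v$ within a constant number of steps with constant probability. By the Chernoff bound, each half of the first $H$ steps contains $\Omega(H)$ disjoint copies, except with probability $2^{-\Omega(H)}$.

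The left-to-right scan finds a largest family of disjoint copies, and $kq=O(\log H)$. Thus, except with probability $2^{-\Omega(H)}$, tick $k$ occurs in the first half and the exit occurs by step $H$. This applies to the uniformly random policy $\mu_0$ and to each $\mu_{x,r}$.

By the ergodic theorem for finite irreducible chains, $\nu_b$ produces the exit bit $b$ with probability $1-o(1)$ from every starting state. Hence $V(\mu_{x,r})=1-o(1)$, uniformly in $x$ and $r$. The known policy that follows $\mu_0$ and then $\nu_b$, for a random bit $b$, has value at least $1/2-o(1)$.

**Conclusion.** The hypotheses of Lemma 3(a) hold with $\alpha=1$, $n=d^8$ and $T\le d^{9C_1}$. In the steerable case, so do those of Lemma 3(b). Hence some agent detects the machine with $m=T+O(1)$ episodes, and $2^{20}m^4\le d^a$ for large $d$. By Lemma 2, there is a constant $C$ such that $(P,d)$ is not $(d^a,d^C)$-secure for arbitrarily large $d$. This contradicts Assumption 1. ∎
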